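# Lists with Length and Append: Polynomial, Exponential or Undecidable, Depending on the Selectors

Claude

*Autonomous unpublished manuscript*

## Abstract

LLA is the set of seven axioms for $car$, $cdr$, length and append to which Han and Lynch apply dynamic E-unification. Instantiation need not halt on this theory. We show that satisfiability of ground (dis)equations modulo LLA is nevertheless decidable in polynomial time. Satisfiability refers to arbitrary first-order models of the axioms, in which lists need not end in $nil$. The result depends on the two selector axioms. Without the axiom for $car$, the problem is EXPTIME-complete. Without the axiom for $cdr$, it is undecidable, whether or not the axiom for $car$ is kept. For the full theory, we also decide in polynomial time whether there is a model without cyclic lists, and whether there is one without infinite lists.

## 1 Introduction

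An SMT solver handles quantified axioms by adding instances of them to a set $G$ of ground equations and disequations. This need not halt, and halting does not by itself prove satisfiability. Han and Lynch [4] address the second problem with a calculus that combines instantiation with superposition modulo $G$. Their main application is the following single-sorted theory.

**Example 1.** LLA consists of these universally quantified axioms.

1. $car(cons(X,Y))\approx X$
2. $cdr(cons(X,Y))\approx Y$
3. $len(cons(X,Y))\approx s(len(Y))$
4. $app(cons(X,Y),Z)\approx cons(X,app(Y,Z))$
5. $app(nil,W)\approx W$
6. $s(X)\not\approx zero$
7. $len(nil)\approx zero$

Their method certifies satisfiability modulo LLA when saturation halts and a further test finds no cyclic list. They ask which theories saturate finitely, and suggest constructor theories as candidates. We ask a question that does not depend on the calculus: is ground satisfiability modulo LLA decidable at all, and at what cost? Instantiation does not settle this.

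**Example 2.** Let $G=\{cons(a,b)\approx c,\ app(c,e)\approx b\}$. Put $b_0=c$ and $b_{i+1}=app(b_i,e)$. Once $b_i\approx cons(a,b_{i+1})$ is known, the left side of (4) matches $b_{i+1}$, and the instance yields $b_{i+1}\approx cons(a,b_{i+2})$. There is a model in which all $b_i$ are distinct, as we verify after Lemma 2. So instantiation runs forever, and the chain never closes into a cycle.

Finite lists are also expensive to unfold. The equations $e_0\approx cons(a,nil)$ and $e_{i+1}\approx app(e_i,e_i)$ give $e_k$ a length of $2^k$. In spite of both obstacles, the problem is tractable, and it owes this to the two axioms that mention neither length nor append.

**Theorem 1 (Classification).** *Let $T$ be a subset of LLA containing (3)–(7). Consider the problem of deciding whether $T\cup G$ has a model, where $G$ is a finite set of ground (dis)equations that may contain free function symbols. This problem is*

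- *P-complete if $T$ contains (1) and (2);*
- *EXPTIME-complete if $T$ contains (2) but not (1);*
- *undecidable if $T$ does not contain (2).*

Models are arbitrary first-order models. There is no induction, an element need not be $nil$ or a $cons$, and $s$ need not be injective.

Our decision procedure splits equality of lists into two questions. The first is whether two lists reach a common tail after the same number of steps. Axiom (2) lets us answer it by integer arithmetic on a small graph, in which the divergence of Example 2 appears as a negative cycle. The second is whether the entries agree. With (1), this is a system of word equations whose unknowns have known lengths. Without (1), a cell can have several heads, and the sets of heads can carry an exponentially long computation.

Section 2 shows how to assemble models. Sections 3 and 4 answer the two questions. Section 5 adds lengths and gives the procedure. Section 6 proves the lower bounds, and Section 7 discusses earlier work.

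## 2 Preliminaries

Words are finite or of length $\omega$. The letters of $w$ are $w[0],w[1],\dots$, and $w[i..]$ is what remains after deleting the first $i$ of them. For a word $u=a_1\cdots a_k$, we write $ux$ for $cons(a_1,\dots cons(a_k,x)\dots)$. We write $x\cdot z$ for $app(x,z)$. For $\pi=z_1\cdots z_k$, we write $x\cdot\pi$ for $(\cdots(x\cdot z_1)\cdots)\cdot z_k$.

To *merge* two constants is to replace one by the other throughout $G$. The roles of $nil$ and $zero$ pass to the surviving constant.

**Definition 1.** Let $C$ be the set of constants of $G$. Let $A$ be the set of first arguments of $cons$ in $G$, called *letters*. The set $G$ is *flat* if:

- each member has the form $f(c_1,\dots,c_k)\approx c$ with $k\ge1$, or $c\not\approx d$, where $c_i,c,d\in C$;
- it contains $len(nil)\approx zero$, and $app(nil,z)\approx z$ for every $z\in C$;
- $A\ne\emptyset$, and for every $a\in A$ it contains an equation $cons(a,nil)\approx c_a$.

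Any input can be made flat in polynomial time by naming terms with new constants, merging, and adding instances of (5) and (7).

**Definition 2.** A *list structure* is a set with an element for each $c\in C$, operations $x\mapsto ax$ for $a\in A$, and operations $x\mapsto x\cdot z$ for $z\in C$, such that $(ax)\cdot z=a(x\cdot z)$. It has *unique heads* if $ax=by$ implies $a=b$. It has *unique tails* if $ax=by$ implies $x=y$.

A list structure with a length function extends to a model, provided that $nil$ behaves properly.

**Lemma 1.** *Let $N$ be a countable list structure, and let $N_0=\{u\,nil: u\in A^*\}$. Suppose that:*

- *(a) the constants are pairwise distinct in $N$, and $nil\cdot z=z$ for $z\in C$;*
- *(b) $ax\in N_0$ implies $x\in N_0$;*
- *(c) $u\,nil=v\,nil$ implies $|u|=|v|$ and $ux=vx$ for all $x\in N$;*
- *(d) there are a countable set $Q\supseteq C$ and maps $s:Q\to Q\setminus\{zero\}$ and $len:N\to Q$ with $len(ax)=s(len(x))$ and $len(nil)=zero$.*

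*Then these operations extend to a countably infinite model of (3)–(7) in which the constants are distinct. An element of $N$ is a value of $cons$ only if it has the form $ax$ in $N$. If $N$ has unique heads (tails), then a value of $cons$ determines its first (second) argument.*

*Proof.* Let $B\supseteq C\setminus A$ be a countably infinite set of new letters, disjoint from $A$. Let $D\supseteq N$ consist of the sequences
$$x=(x_0,b_1,x_1,\dots,b_k,x_k)$$
with $k\ge0$, $b_i\in B$, $x_k\in N$, and $x_i=u_i\,nil\in N_0$ for $i<k$.

An old letter acts on $x_0$. A new letter $b$ puts $nil,b$ in front of the sequence. A constant $z$ acts on $x_k$ from the right. For $w\in D\setminus C$, define $x\cdot w$ as follows. If $x_k=u\,nil$, replace $x_k$ by the sequence $uw$; this is well defined by (c). If $x_k\notin N_0$, leave $x$ unchanged. Using (b) when $k=0$, all right operations commute with all letters. Also $nil\cdot w=w$ for every $w\in D$.

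Put $len(x)=s^t(len(x_k))$, where $t=k+\sum_{i<k}|u_i|$. This is well defined by (c), and prefixing a letter applies $s$ to it. Enlarge $Q$ by countably infinitely many fixed points of $s$. Identify $A\cup B$ and $Q$ with $D$ by bijections fixing $C$. The result is a model of (3)–(7).

By (b) and (c), $nil$ is not of the form $ax$ in $N$. Hence an old letter and a new letter never produce the same sequence. The last two claims follow from the definition of the letter operations. ∎

When $G$ does not mention lengths, the following form is more convenient.

**Lemma 2.** *Let $N_1$ be a countable set with the operations of a list structure, in which some constants other than $nil$ and $zero$ name distinct elements. Then $N_1$ embeds in a countably infinite model of (3)–(7). The model can be chosen to satisfy (1) if $N_1$ has unique heads, and (2) if it has unique tails.*

*Proof.* For each remaining constant $c$, add distinct new elements $uc$ for $u\in A^*$. Put $(u\,nil)\cdot z=uz$, and let the right operations fix the other new elements. Give $u\,nil$ length $|u|$ and everything else length $\infty$. Here $zero$ is $0$, and $s$ is the successor on $\mathbb N\cup\{\infty\}$ and fixes the other constants. Apply Lemma 1 and define the selectors as projections. ∎

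For Example 2, take $N_1=\mathbb Z$, $c=1$ and $b=0$. Let the only letter $a$ add one, let $\cdot\,e$ subtract one, and let the other right operations be the identity. Then $b_i=1-i$.

From here to the end of Section 5, $G$ is flat, $n=|C|$, and $T$ contains (2)–(7). Let $G_L$ consist of the $cons$ and $app$ equations of $G$, written $ad=c$ and $c\cdot z=d$.

**Definition 3.** $I$ is the initial list structure that has unique tails and satisfies $G_L$.

The structure $I$ exists because these are Horn conditions. It maps homomorphically to every such structure, and in particular to every model of $T\cup G$. Each of its elements has the form $uc\cdot\pi$.

If $x=ay$ in $I$, we call $a$ a *head* of $x$ and write $tl(x)=y$. The *depth* $|x|\in\mathbb N\cup\{\omega\}$ is the supremum of $|u|$ over all decompositions $x=um$. A word $w$ of length $|x|$ *spells* $x$ if $w[i]$ is a head of $tl^i(x)$ for every $i<|x|$. Every element has a spelling.

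A *link* from $x$ to $y$ is a pair $(u,v)$ of finite words such that $x=um$ and $y=vm$ for some $m\in I$. Its *shift* is $|u|-|v|$ and its *size* is $|u|+|v|$. We write $x\sim_k y$ if there is a link of shift $k$. Reversing a link negates its shift. A link from $x$ to $y$ is also a link from $x\cdot z$ to $y\cdot z$.

Unique tails allow us to compose links and to carry spellings along them.

**Lemma 3.** *Links from $x$ to $y$ and from $y$ to $y'$ compose to a link from $x$ to $y'$. Its shift is the sum of the shifts, and its size is at most the sum of the sizes. If $(u,v)$ links $x$ to $y$ and $w$ spells $x$, then $v\,w[|u|..]$ spells $y$.*

*Proof.* Let $x=um$, $y=vm=u'm'$ and $y'=v'm'$. By symmetry, assume $|v|\le|u'|$. Taking $|v|$ tails gives $m=u'[|v|..]\,m'$. So $(u\,u'[|v|..],v')$ is the required link. For the last claim, $w[|u|..]$ spells $m$. ∎

## 3 The Level Map

We first compute the relations $\sim_k$, without looking at list entries. We maintain a partition of $C$ into *blocks* $[c]$ and integer *offsets* $o(c)$, with the invariant
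$$c\sim_{o(c)-o(d)}d\quad\text{whenever }[c]=[d].$$
Initially the blocks are singletons and the offsets are zero. A *demand* is a triple of one of two forms:

- $(c,1,d)$, where $ad=c$ is in $G_L$;
- $(d,\,o(c)-o(c'),\,d')$, where $c\cdot z=d$ and $c'\cdot z=d'$ are in $G_L$ and $[c]=[c']$.

Every demand $(d,k,d')$ satisfies $d\sim_k d'$. While some demand has $[d]\ne[d']$, translate the offsets of $[d]$ so that $o(d)-o(d')=k$, and unite the two blocks.

Lemma 3 preserves the invariant. Each new link is composed of at most three earlier links or links of size one. There are fewer than $n$ unions, so all these links have size at most $3^n$. The offsets therefore have $O(n)$ bits.

Now form a directed graph on the blocks. For each block $K$ and each $z$, choose an equation $c\cdot z=d$ with $c\in K$, if there is one. It gives an edge from $K$ to $[d]$ with label $z$ and weight $o(d)-o(c)$.

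A demand $(d,k,d')$ gives its block the *defect* $o(d)-o(d')-k$. Let $p_K\ge0$ be the gcd of the defects of all blocks from which $K$ is reachable, including $K$ itself. The empty gcd is $0$. If an edge leads from $K$ to $K'$, then $p_{K'}$ divides $p_K$.

Call $K$ *infinite* if $p_K>0$ or if $K$ is reachable from a cycle of negative weight. Otherwise call it *finite*. Edges from infinite blocks lead to infinite blocks. Translate the offsets of each block once more, adjusting the weights, so that:

- in an infinite block, the least offset is $1$;
- for a finite block $K$, the least value of $o(c)+\mathrm{weight}(\pi)$, over all $c\in C$ and all walks $\pi$ from $[c]$ to $K$, is $0$.

All offsets are now nonnegative. The algorithms of Euclid and Bellman–Ford compute these data in polynomial time, and all numbers still have $O(n)$ bits.

**Definition 4.** A *level* is either $\bot$ or a pair $(K,j)$ with $j\in\mathbb Z/p_K\mathbb Z$. Levels form a list structure as follows. Every letter adds one to $j$. If $K$ has a $z$-edge of weight $\delta$ to $K'$, then $(K,j)\cdot z=(K',j+\delta)$. Otherwise $(K,j)\cdot z=\bot$. All operations fix $\bot$. The constant $c$ denotes $([c],o(c))$.

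This structure has unique tails. It satisfies $G_L$ because the defects of $K$ vanish modulo $p_K$. Let $lev$ be the homomorphism from $I$ to it. Put $|(K,j)|=j$ if $K$ is finite, and $|\ell|=\omega$ for every other level $\ell$.

**Example 3.** In Example 2, $b$ and $c$ form a block with $o(b)=1$ and $o(c)=2$. It has $p_K=0$ and a loop of weight $-1$ labelled $e$, so it is infinite.

**Theorem 2 (Levels).** *Let $x,y\in I$ have levels other than $\bot$.*

- *(a) $x\sim_k y$ if and only if $lev(x)=lev(y)+k$.*
- *(b) $|x|=|lev(x)|$.*
- *(c) If $x$ and $y$ have the same level and a common spelling, then $x=y$.*

*Proof.* (a) The forward direction holds because $lev$ is a homomorphism. For the converse, we claim that if $\pi$ labels a walk of weight $\delta$ from $[c]$ to $[d]$, then
$$c\cdot\pi\ \sim_{o(c)+\delta-o(d)}\ d, \tag{$*$}$$
by a link of size at most $(|\pi|+1)3^n$. For the empty walk this is the invariant. To extend a walk by the edge chosen for $c'\cdot z=d'$, take the link from $c\cdot\pi$ to $c'$, apply $\cdot\,z$, and compose with the invariant link from $d'$ to $d$.

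The set $\{k:x\sim_k x\}$ is a subgroup of $\mathbb Z$. It is the same for linked elements, and it can only grow when we pass from $x$ to $x\cdot z$. For a constant, it contains the defects of that constant's block. By $(*)$, the group of $d$ therefore contains $p_{[d]}\mathbb Z$.

Suppose $x=uc\cdot\pi$ has level $(K,j)$. Then $\pi$ labels a walk from $[c]$ to $K$. Hence $x\sim_{j-o(d)}d$ for every $d\in K$ and every integer representative $j$. Applying this to $x$ and $y$ proves (a).

(b) Let $lev(x)=(K,j)$.

*Case 1: $K$ is finite.* By the choice of offsets, no element of $I$ has a negative level in $K$, so $|x|\le j$. Some element has level $(K,0)$, so (a) gives $|x|\ge j$.

*Case 2: $K$ is infinite.* For arbitrarily large $k$ there is an $x'\in I$ with $lev(x)=lev(x')+k$. If $p_K>0$, take $x'=x$. Otherwise, follow a negative cycle repeatedly and then walk to $K$. By (a), $|x|\ge k$.

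(c) By (a), $x=um$ and $y=vm$ with $|u|=|v|$. Let $w$ be the prefix of length $|u|$ of the common spelling. Then $x=wm=y$. ∎

In particular, a finite block $K$ has exactly one element $r_K\in I$ of level $(K,0)$. If $x$ has its level in $K$ and $w$ spells $x$, then $x=w\,r_K$.

## 4 Comparing Lists of Equal Level

It remains to find the spellings. A *choice* consists of words over $A$ of two kinds:

- a word $W_c$ of length $|c|$ for each constant $c$;
- a word $V_{K,z}$ of length $|(K,0)\cdot z|$ for each $z$-edge leaving a finite block $K$.

If a finite block $K$ has no $z$-edge, let $V_{K,z}$ be an arbitrary fixed infinite word.

**Definition 5.** A choice determines a list structure $F$ on the pairs $(\ell,w)$, where $\ell$ is a level and $w$ is a word with $|w|=|\ell|$. The constant $c$ denotes $(lev(c),W_c)$, and
$$a(\ell,w)=(\ell+1,aw),\qquad
(\ell,w)\cdot z=\begin{cases}(\ell\cdot z,\ wV_{K,z})&\text{if $\ell$ lies in a finite block $K$,}\\(\ell\cdot z,\ w)&\text{otherwise.}\end{cases}$$

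The structure $F$ has unique heads and unique tails. It satisfies $G_L$ exactly when the choice solves the following system $\mathcal E$ of word equations:
$$\begin{array}{ll}
W_c=aW_d&\text{for } ad=c\text{ in }G_L,\\
W_d=W_cV_{[c],z}&\text{for } c\cdot z=d\text{ in }G_L\text{ with $[c]$ finite},\\
W_d=W_c&\text{for } c\cdot z=d\text{ in }G_L\text{ with $[c]$ infinite}.
\end{array}$$

A choice is *faithful* if each $W_c$ spells $c$ and, for each edge, $V_{K,z}$ spells $r_K\cdot z$. Faithful choices exist by Theorem 2(b), although they need not solve $\mathcal E$. A pair $(\ell,w)$ with $\ell\ne\bot$ *represents* $x\in I$ if $lev(x)=\ell$ and $w$ spells $x$. By Theorem 2(c), a pair represents at most one element.

For a faithful choice, computing in $F$ agrees with computing in $I$.

**Lemma 4.** *For a faithful choice, representation is preserved by letters, by tails, and by right operations that do not lead to level $\bot$. In particular, the two sides of each equation of $\mathcal E$ spell the same constant.*

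*Proof.* Letters and tails are immediate. Let $(\ell,w)$ represent $x$. If $\ell$ lies in a finite block $K$, then $x\cdot z=w(r_K\cdot z)$, which is spelled by $wV_{K,z}$. Otherwise $w$ is infinite. Since $x=um$ implies $x\cdot z=u(m\cdot z)$, it also spells $x\cdot z$. ∎

### 4.1 With the axiom for car

We use a theorem of Plandowski and Rytter [12]: *given a word equation and a length in binary for each unknown, it is decidable in deterministic polynomial time whether there is a solution with these lengths.* It extends to infinite words.

**Lemma 5.** *Consider systems of word equations in which every unknown has a prescribed length, either a binary number or $\omega$, and unknowns of length $\omega$ occur only at the right end of a side. Solvability is decidable in polynomial time.*

*Proof.* Reject if the sides of some equation have different lengths. By naming prefixes with new finite unknowns, put each equation between infinite words in the form $UX=VY$, where $U,V$ are finite unknowns and $|U|\le|V|$. With a new unknown $Z$ of length $|V|-|U|$, it is equivalent to $UZ=V$ and $X=ZY$.

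While there is such an equation with $X\ne Y$, make this replacement, eliminate $X$ by substituting $ZY$, and name the new prefixes. Each round removes an infinite unknown, does not increase the number of infinite equations, and at most doubles the largest finite length.

The remaining infinite equations reduce to the form $X=ZX$. Discard those with $|Z|=0$. Equations $X=Z_1X,\dots,X=Z_kX$ can be replaced by $Z_1Z_i=Z_iZ_1$ for all $i$. Indeed, both products must be prefixes of $X$, and if they are equal then $X=Z_1^\omega$ is a solution.

Now all equations are finite, with sides of equal length. Concatenate them into one equation and apply [12]. ∎

**Theorem 3 (Comparison with car).** *In polynomial time, one can do one of the following:*

- *(a) find distinct letters that are equal in every model of $G$ and axioms (1), (2), (4);*
- *(b) establish that $I$ has unique heads, and compute which constants are equal in $I$ and the head of each constant of positive depth.*

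*Proof.* Consider the possibly infinite graph whose vertices are the letters and the positions of the unknowns of $\mathcal E$. For each equation and each $i$, join the $i$th items of its two sides. The system is solvable exactly when no two distinct letters are connected.

We can test whether letters $a\ne b$ are connected by replacing every other letter with its own unknown of length one. The new system is unsolvable exactly when $a$ and $b$ are connected, and Lemma 5 applies to it.

*Case 1: distinct letters $a,b$ are connected.* Label the vertices by a faithful choice, labelling each letter by itself. By Lemma 4, the labels of adjacent vertices are heads of one element of $I$. They are therefore equal in every model of $G$, (1), (2) and (4). So are $a$ and $b$.

*Case 2: $\mathcal E$ is solvable.* Every solution gives a homomorphism $I\to F$. Since $F$ has unique heads, so does $I$. Applying the homomorphism to the decompositions $c=um$ shows that, in every solution, $W_c$ is the unique spelling of $c$.

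By Theorem 2(c), $c=d$ in $I$ exactly when their levels agree and $\mathcal E\cup\{W_c=W_d\}$ is solvable. The head of $c$ is $a$ exactly when $\mathcal E\cup\{W_c=aX\}$ is solvable, for a new unknown $X$ of the appropriate length. ∎

### 4.2 Without the axiom for car

Without (1), connected letters need not be equal, so we must deal with all spellings of a constant. We begin by finding one.

**Lemma 6.** *A faithful choice can be computed in time $2^{O(n)}$. Its infinite words are ultimately periodic, with preperiod and period $2^{O(n)}$.*

*Proof.* The links of Section 3 can be written out explicitly. This includes the links $(*)$ for walks of length at most $n$.

If $K$ is finite, then $r_K=c\cdot\pi$ for some constant $c$ and simple path $\pi$. The empty word spells $r_K$. Lemma 3 and $(*)$ give a spelling of each $d\in K$.

An infinite block is reachable from a block $[c]$ that has a nonzero defect or lies on a simple negative cycle. In both cases we obtain a link $(u,v)$ from $c\cdot\pi$ to $c$ with $|u|<|v|$. For a defect, take $\pi$ empty, compose the link of the demand with the invariant link, and reverse if necessary. For a cycle, use $(*)$.

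Write $c\cdot\pi=um$ and $c=vm$, and put $y=v[|u|..]$. From $um=v(m\cdot\pi)$ we get $m=y(m\cdot\pi)$, and hence $m=y^k(m\cdot\pi^k)$ for all $k$. So $vy^\omega$ spells $c$, and also every $c\cdot\pi'$. Lemma 3 and $(*)$, along a simple path, give spellings of the constants in all blocks reachable from $[c]$.

Finally, put $V_{K,z}=W_d[|c|..]$, where $c\cdot z=d$ is the equation chosen for the edge. ∎

Call a set $S\subseteq\mathbb Z$ *$L$-periodic* if, on each of the ranges $j\ge L$ and $j\le -L$, membership depends only on $j\bmod L$. Call an infinite word $w$ *$L$-periodic* if $w[i+L]=w[i]$ for $i\ge L$. Both properties pass to positive multiples of $L$.

The weights of walks have an exponential period.

**Lemma 7.** *Let a directed graph have at most $n$ vertices, $n^{O(1)}$ edges, and integer weights of $O(n)$ bits. In time $2^{n^{O(1)}}$, one can compute a number $L=2^{n^{O(1)}}$ such that the set of weights of walks between any two vertices is $L$-periodic, and compute these sets.*

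*Proof.* Mark the first visit of a walk to each vertex. If the walk has at least $n^2$ edges, it contains a simple cycle whose removal deletes no marked visit. Conversely, a simple cycle can be inserted into any walk that meets it. So the set of weights is the union of the sets
$$\mathrm{weight}(\pi)+M_\pi,$$
where $\pi$ ranges over walks with fewer than $n^2$ edges, and $M_\pi$ is the additive monoid generated by the weights of the simple cycles meeting $\pi$.

Let $b=2^{O(n)}$ bound the absolute weights of these walks and cycles, and let $g$ be the gcd of the generators of $M_\pi$. If $g=0$, then $M_\pi=\{0\}$. If the generators have both signs, then $M_\pi=g\mathbb Z$. Otherwise $M_\pi$ lies on one side of zero, and by the usual Frobenius bound it contains all multiples of $g$ on that side beyond $b^2$.

For each vertex, take the gcd of the weights of the simple cycles through it. Every nonzero $g$ above divides the product of those vertex gcds that are nonzero. This product is at most $b^n$. Take for $L$ its least multiple exceeding $b^2+b$. The walks and cycles can be enumerated, and the small elements of each $M_\pi$ found by dynamic programming. ∎

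**Theorem 4 (Comparison without car).** *In time $2^{n^{O(1)}}$, one can compute which constants are equal in $I$, and a head of each constant of positive depth.*

*Proof.* Fix the choice of Lemma 6. It supplies the heads.

*Step 1: a criterion for equality.* Evaluate the two sides of an equation of $G_L$ in $F$, in either order. Call the resulting pair $((\ell,w),(\ell,w'))$ a *basic move*. A *move* is obtained from a basic move by taking $t<|w|$ tails of both members and then applying some $\cdot\,\pi$ to both. By Lemma 4, the members of a move whose level is not $\bot$ represent the same element of $I$.

Let $\equiv$ be the equivalence on $F$ generated by the pairs $(ug,ug')$, where $u\in A^*$ and $(g,g')$ is a move. It respects all operations. The members of a generating pair have nonempty words, and their tails either coincide or form a generating pair. So $F/{\equiv}$ has unique tails. It also satisfies $G_L$. Consequently,
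$$c=d\text{ in }I\quad\Longrightarrow\quad(lev(c),W_c)\equiv(lev(d),W_d).$$

Fix $c$. Given sets $H_i\subseteq A$ for $i<|c|$, say that $w$ *fits at $i$* if $H_{i+t}$ is defined and contains $w[t]$ for every $t<|w|$. Let $H$ be the least sequence of sets with $W_c[i]\in H_i$ that satisfies the following condition.

> $(\dagger)$ If $((\ell,w),(\ell,w'))$ is a move, $\ell=lev(c)-i$, and $w$ fits at $i$, then $w'[0]\in H_i$.

We claim that $c=d$ in $I$ exactly when $lev(c)=lev(d)$ and $W_d$ fits at $0$.

The sets of all heads of the elements $tl^i(c)$ satisfy $(\dagger)$, because if one member of a move represents $tl^i(c)$, then so does the other. By minimality, every word in $H_0H_1\cdots$ spells $c$. Theorem 2(c) now gives one direction of the claim.

For the other, apply $(\dagger)$ to a move and to its successive tails, as long as they differ. This shows that $w'$ fits at $i$ whenever $w$ does. Hence $\{lev(c)\}\times H_0H_1\cdots$ is closed under $\equiv$, and the displayed implication finishes the claim.

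*Step 2: evaluating $(\dagger)$.* Put $K=[c]$ and $j_i=o(c)-i$. Let
$$S(\ell)=\{j\in\mathbb Z:\ \ell\cdot\pi=(K,j)\text{ for some }\pi\}.$$
We need this set when $\ell$ is the level of a constant, or is $(J,0)\cdot z$ for an edge leaving a finite block $J$. After adding loops of weights $\pm p_K$ at $K$, it is a set of walk weights translated by a number of $O(n)$ bits. By Lemmas 6 and 7, we can compute $L=2^{n^{O(1)}}$ with $L\ge o(c)$ such that these sets, the infinite words of the choice, and the infinite words of the basic moves are all $L$-periodic.

Consider the moves derived from a basic move $((\ell,w),(\ell,w'))$ by taking $t$ tails.

*Case 1: $w$ is infinite.* Right operations leave the words unchanged. So these moves require $w'[t]\in H_i$ exactly when
$$j_i+t\in S(\ell)\quad\text{and}\quad w[t..]\text{ fits at }i.$$
If $t\ge 2L+|j_i|$, then $t-L$ requires the same letter. Only smaller $t$ need be examined.

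*Case 2: $\ell$ lies in a finite block $J$.* Let $R(J,i)$ mean that, for some $\pi$, the pair $((J,0),\varepsilon)\cdot\pi$ has level $lev(c)-i$ and its word fits at $i$. The moves require $w'[t]\in H_i$ exactly when
$$w[t..]\text{ fits at }i\quad\text{and}\quad R(J,\ i+|w|-t).$$
By considering the first symbol of $\pi$, we see that $R$ is the least predicate such that $R(J,i)$ holds in each of these situations:

- $(J,0)=lev(c)-i$;
- a $z$-edge leads from $J$ to a finite block $J'$, the word $V_{J,z}$ fits at $i$, and $R(J',i+|V_{J,z}|)$ holds;
- a $z$-edge leads from $J$ to an infinite block, the word $V_{J,z}$ fits at $i$, and $j_i\in S((J,0)\cdot z)$.

*Step 3: the iteration is finite.* Start with $H_i=\{W_c[i]\}$. In each round, add all letters required by $(\dagger)$, simultaneously for all $i$. If $K$ is finite, there are at most $L$ sets to maintain.

If $K$ is infinite, we show that each round preserves the property
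$$H_{i+L}=H_i\quad\text{for all }i\ge4L,$$
which holds initially. For such $i$ we have $j_i\le-3L$. The clauses for $R$ refer only to indices at least $i$, and they are invariant under adding $L$; the first clause never applies. So Case 2 adds the same letters at $i$ and at $i+L$.

In Case 1, a witness $t$ for $i$ gives the witness $t+L$ for $i+L$ if $t\ge L$, and the witness $t$ otherwise. A witness $t$ for $i+L$ gives the witness $t-L$ for $i$ if $t\ge2L$, and the witness $t$ otherwise. When $t$ is unchanged, we use $j_i+t\le-L$ and the periodicity of $S(\ell)$. Thus Case 1 also adds the same letters at both indices.

We therefore store only indices below $5L$. The iteration reaches the least fixed point within $5Ln$ rounds. Each round consists of comparisons of ultimately periodic sequences and a graph search on the pairs $(J,i)$, and takes time $2^{n^{O(1)}}$. ∎

## 5 The Lev($T$) Inference System

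### 5.1 Lengths

Lists of equal level have equal length, so the length axioms reduce to finitely many equations in $s$. Introduce a constant $l_K$ for each block, and let $G_s$ consist of:

- the equations $s(c)\approx d$ of $G$;
- $s^{o(c)}(l_{[c]})\approx d$ for each equation $len(c)\approx d$ of $G$;
- $s^{p_K}(l_K)\approx l_K$ for each $K$ with $p_K>0$.

Exponents are written in binary. Let $Q$ be the initial algebra of $G_s$, generated by $C$ and the $l_K$.

**Lemma 8.** *Every model of $T\cup G$ satisfies $G_s$ for suitable values of the $l_K$. Conversely, suppose that the constants of $C$ are distinct in $Q$ and that $zero$ is not a value of $s$. Then $I$ and an extension of $Q$ satisfy condition (d) of Lemma 1, as well as the $s$ and $len$ equations of $G$.*

*Proof.* Map $I$ to the given model. By Theorem 2(a) and axiom (3), elements of the same level $(K,j)$ receive the same length. Let $l_K$ be the length at level $(K,0)$. This level is attained by $tl^{o(c)}(c)$ for each $c\in K$. Axiom (3) gives the equations of $G_s$.

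For the converse, add to $Q$ a fixed point $\infty$ of $s$. For each infinite block with $p_K=0$, add a chain of new predecessors $s^{-1}(l_K),s^{-2}(l_K),\dots$. The offsets of such a block are positive, so $l_K$ is not a side of any equation of $G_s$. It is therefore different from $zero$, and $zero$ is still not a value of $s$. Put $len(x)=s^j(l_K)$ if $lev(x)=(K,j)$, taking $j\ge0$ when $p_K>0$. Put $len(x)=\infty$ if $lev(x)=\bot$. ∎

The hypotheses of the converse are easy to test.

**Lemma 9.** *Equality of constants in $Q$, and whether a constant is a value of $s$, are decidable in polynomial time.*

*Proof.* An equation $s^i(x)\approx s^j(y)$, read in either direction, rewrites $s^h(x)$ to $s^{h-i+j}(y)$ when $h\ge i$. Enumerate the terms equal to $c$ by such steps, stopping as soon as one generator occurs with two exponents. There are at most $2n$ generators, so this takes polynomial time.

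If the class of $c$ is exhausted, both questions about $c$ are answered. Otherwise $c=s^h(x)=s^{h'}(x)$ with $h<h'$. Then $c=s^{h'-h}(c)$, so $c$ is periodic and is a value of $s$.

Two periodic constants $c,d$ are equal exactly when $s^k(c)=s^k(d)$ for some $k$, since $k$ can be increased to a common multiple of their periods. Give each equation an edge from $x$ to $y$ of weight $j-i$ and a reverse edge of the opposite weight. Such a $k$ exists exactly when there is a walk of weight zero from $c$ to $d$.

If $c$ and $d$ are connected, choose a spanning tree of their component. The weights of walks from $c$ to $d$ form the set $\delta+g\mathbb Z$, where $\delta$ is the weight of the tree path and $g$ is the gcd of the weights of the fundamental cycles. So one divisibility test suffices. ∎

### 5.2 The Lev($T$) Inference Rules

The rules act on a flat set $G$ and keep it flat. Levels and the information about $I$ and $Q$ are recomputed after each step.

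| Rule | Condition | Action |
|---|---|---|
| Heads | $T$ contains (1), and Theorem 3 returns letters $a,b$ | Merge $a,b$ |
| Congruence | $f(\bar c)\approx d$ and $f(\bar c)\approx d'$ are in $G$, with $d\ne d'$ | Merge $d,d'$ |
| Equality | Distinct $c,d\in C$ are equal in $I$ or in $Q$ | Merge $c,d$ |
| Car | $T$ contains (1), $car(c)\approx d$ is in $G$, and $c$ has head $a\ne d$ | Merge $a,d$ |
| Cdr | $cdr(c)\approx d$ is in $G$, $c$ has a head $a$, and $G$ has no equation $cons(b,d)\approx c$ | Add $cons(a,d)\approx c$ |
| Conflict | Some $c\not\approx c$ is in $G$, or $zero$ is a value of $s$ in $Q$ | Return UNSAT |

If $T$ contains (1), we try Heads first. When it does not apply, Theorem 3(b) supplies the information about $I$. If $T$ does not contain (1), Theorem 4 supplies it. When no rule applies, the procedure returns SAT.

### 5.3 Completeness of the Lev($T$) Inference Rules

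**Theorem 5 (Decision procedure).** *Let $T\subseteq\mathrm{LLA}$ contain (2)–(7). Then Lev($T$) decides ground satisfiability modulo $T$. It runs in polynomial time if $T$ contains (1), and in exponential time otherwise.*

*Proof.* *Termination.* There are fewer than $n$ merges. Cdr applies at most once for each $cdr$ equation, and no rule introduces a constant. The time bounds follow from Section 3, Theorems 3 and 4, and Lemma 9.

*Soundness.* Both $I$ and $Q$ map homomorphically to any model of $T\cup G$. This justifies Equality and Conflict. If $c$ has head $a$, then $c=cons(a,m)$ in the model for some $m$, which justifies Car and Cdr. Heads is justified by Theorem 3, and Congruence is immediate.

*Completeness.* Suppose that no rule applies. We check the conditions of Lemma 1 for $N=I$. Condition (a) holds because $G$ is flat and Equality does not apply. Lemma 8 gives (d).

The set $G_s$ contains $s^{o(nil)}(l_{[nil]})\approx zero$. Since Conflict does not apply, $o(nil)=0$. Thus $[nil]$ is finite and $nil=r_{[nil]}$. So $N_0$ is the set of elements whose level lies in $[nil]$, and $u\,nil$ has level $([nil],|u|)$. This proves (b) and the first half of (c).

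By flatness, every element $x=a_1\cdots a_k\,c\cdot\pi$ of $I$ equals $nil\cdot\pi'$, where $\pi'=c_{a_1}\cdots c_{a_k}\,c\,\pi$. Applying $\cdot\,\pi'$ to $u\,nil=v\,nil$ gives $ux=vx$. This proves the rest of (c).

Lemma 1 now gives a model of (3)–(7) and of the $cons$, $app$, $s$ and $len$ equations of $G$. Its constants are distinct, so the disequations hold.

On values of $cons$, define $cdr$ as the second projection. If $T$ contains (1), then $I$ has unique heads because Heads does not apply, and we define $car$ as the first projection. A constant is a value of $cons$ only if it has a head in $I$. These definitions therefore agree with $G$, because Car and Cdr do not apply.

Define all remaining function values according to $G$, and arbitrarily where $G$ is silent. This is consistent because Congruence does not apply. ∎

The final graph also tells us whether cyclic or infinite lists are forced. Call a model *acyclic* if $x\ne ux$ for every element $x$ and every nonempty finite word $u$ of elements. Call it *well-founded* if it has no infinite sequence $x_i=cons(a_i,x_{i+1})$. Lists in a well-founded model are finite, but may end in elements other than $nil$.

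**Theorem 6 (Finite lists).** *$\mathrm{LLA}\cup G$ has an acyclic model exactly when the procedure returns SAT with all $p_K=0$. It has a well-founded model exactly when the procedure returns SAT with all blocks finite. Both properties are decidable in polynomial time.*

*Proof.* Every model of the flat input satisfies the final $G$. If $p_K>0$, Theorem 2(a) gives $um=vm$ with $|u|>|v|$, and hence the cycle $m=u[|v|..]\,m$. If $K$ is infinite, its constants have infinite depth. Both conditions are therefore necessary.

Suppose all $p_K=0$. In Definition 4, replace $\bot$ by a copy of $\mathbb Z$ on which letters add one and right operations are the identity. For a missing edge, put $(K,j)\cdot z=j$. This structure still has unique tails and satisfies $G_L$.

Its integer coordinate gives a map $h:I\to\mathbb Z$ with $h(ax)=h(x)+1$. If all blocks are finite, $h$ is nonnegative. In the notation of the proof of Lemma 1, extend it to the model by $h(x)=t+h(x_k)$. Every $cons$ then adds one to $h$. So the model is acyclic, and it is well-founded if $h$ is nonnegative. ∎

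## 6 Lower Bounds

For the full theory, P-hardness is inherited from ground (dis)equations over free symbols [7]. Such a set, if satisfiable, has a countably infinite model. So does LLA, by Lemma 2, and the two models can be placed on the same domain.

### 6.1 Deleting the axiom for car

A *countdown game* has states $1,\dots,k$ and transitions $(q,d,q')$, where $d\ge1$ is written in binary. Let $J(q,d)$ be the set of targets of transitions from $q$ with value $d$. A configuration $(q,m)$ is *winning* if $m=0$, or if there is a $d\le m$ such that $J(q,d)\neq\emptyset$ and $(q',m-d)$ is winning for every $q'\in J(q,d)$. Deciding whether a given $(q_0,m_0)$ is winning, with $m_0$ in binary, is EXPTIME-complete [6].

We encode a configuration as a list cell, which is forced to have two heads when the configuration is winning.

**Theorem 7 (Hardness without car).** *Ground satisfiability modulo axioms (2)–(7) is EXPTIME-hard.*

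*Proof.* Use letters $a,b$ and further constants $r,t$. For $J\subseteq\{1,\dots,k\}$, let $\beta_J$ be the word of length $k$ whose $q$th letter from the right is $b$ if $q\in J$, and $a$ otherwise. Write $\beta_q$ for $\beta_{\{q\}}$, and put $\alpha=a^k$. Let $G$ consist of
$$\begin{array}{ll}
r\cdot a\approx\alpha r,\qquad r\cdot b\approx t,&\\
\beta_q\,t\approx\alpha t&\text{for every }q,\\
\beta_q\alpha^{d-1}\beta_J\,r\approx\alpha^{d}\beta_J\,r&\text{whenever }J=J(q,d)\ne\emptyset,\\
\beta_{q_0}\alpha^{m_0}t\not\approx\alpha^{m_0+1}t.&
\end{array}$$

To write $G$ in polynomial size, define new constants by $e_0\approx\alpha\,nil$ and $e_{i+1}\approx app(e_i,e_i)$. Axioms (4) and (5) give $app(e_i,x)=\alpha^{2^i}x$. Each power of $\alpha$ can thus be expressed using the binary digits of its exponent. We show that $G$ is unsatisfiable exactly when $(q_0,m_0)$ is winning.

*Case 1: $(q_0,m_0)$ is winning.* We prove by induction on $m$ that $\beta_q\alpha^mt=\alpha^{m+1}t$ holds in every model of the axioms and equations whenever $(q,m)$ is winning. For $m=0$ this is in $G$.

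Otherwise choose a winning value $d$, and put $J=J(q,d)$ and $y=\alpha^{m-d}t$. For $q'\in J$, induction gives $\beta_{q'}y=\alpha y$. Repeated use of $cdr$ gives $ba^{q'-1}y=a^{q'}y$. Replacing the letters $b$ from right to left yields $\beta_Jy=\alpha y$.

To the equation for $(q,d)$, apply $\cdot\,a$ exactly $m-d$ times and then $\cdot\,b$. By (4), this replaces $r$ with $y$. Substituting $\beta_Jy=\alpha y$ completes the induction. The disequation is therefore false.

*Case 2: $(q_0,m_0)$ is not winning.* Number the positions of a finite word from the right, starting at $1$. Position $km+q$, where $1\le q\le k$, is an *error* if it holds $b$ and $(q,m)$ is not winning.

Write $w\equiv w'$ if the words have the same length and either have the same rightmost error or both have none. Write $w\equiv' w'$ if $w\alpha^j\equiv w'\alpha^j$ for every $j\ge0$. Both equivalences are preserved by prefixing a common letter and by deleting first letters. So the disjoint union
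$$N_1=\{a,b\}^*/{\equiv'}\ \sqcup\ \{a,b\}^*/{\equiv}$$
has letter operations with unique tails.

Let $r$ and $t$ be the classes of the empty word in the first and second part. On the first part, let $\cdot\,a$ append $\alpha$, and let $\cdot\,b$ send the class of $w$ to its class in the second part. All other right operations, including those on the second part, are the identity. These operations are well defined and commute with letters.

The first two lines of $G$ hold directly. For the third, append $\alpha^j$ to both words. If the common suffix $\beta_J\alpha^j$ has an error, then the rightmost errors agree. Otherwise all $(q',j)$ with $q'\in J$ are winning. Then $(q,j+d)$ is winning, and neither word has an error.

In the disequation, the left word has an error and the right word has none. Lemma 2 now gives a model of $G$ and (2)–(7). ∎

### 6.2 Deleting the axiom for cdr

Without (2), equal lists can have different tails. A marker in front of each entry then hides the entries from $car$.

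**Theorem 8 (Undecidability without cdr).** *Ground satisfiability is undecidable modulo every subset of LLA that contains (4) but not (2). This holds for a fixed set of ground equations and one varying disequation.*

*Proof.* Fix a finitely presented semigroup on generators $\Sigma$ with undecidable word problem [13]. Let the letters be $A=\Sigma\cup\{\#\}$. For $u=a_1\cdots a_k\in\Sigma^*$, put $\hat u=\#a_1\cdots\#a_k$. Take the equations
$$r\cdot a\approx\hat a\,r\quad(a\in\Sigma),\qquad \hat u\,r\approx\hat v\,r\quad(u=v\text{ a defining relation}).$$
Given $x,y\in\Sigma^+$, add $\hat x\,r\not\approx\hat y\,r$.

*Case 1: $x=y$ in the semigroup.* Axiom (4) gives $(\hat w\,r)\cdot a=\widehat{wa}\,r$. In any model, the relation $\hat u\,r=\hat v\,r$ between words is therefore preserved by appending a generator. It is also preserved by prefixing one. So it is a congruence containing the defining relations, and the disequation is false.

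*Case 2: $x\ne y$ in the semigroup.* Let $\equiv$ be the equivalence on $A^*$ generated by $w\hat u\equiv w\hat v$, where $w\in A^*$ and $u,v\in\Sigma^+$ are equal in the semigroup. On $N_1=A^*/{\equiv}$, let letters act by prefixing. Let $\cdot\,a$ append $\hat a$ for $a\in\Sigma$, and let the other right operations be the identity. Let $r$ be the class of the empty word. The operations are well defined, and the equations hold.

Both $\hat u$ and $\hat v$ begin with $\#$, so equivalent nonempty words have the same first letter. Thus $N_1$ has unique heads.

If $w\hat u$ is the encoding of a word, then $w$ has even length and is itself an encoding. So every word equivalent to $\hat x$ encodes a word equal to $x$ in the semigroup, and the disequation holds. Lemma 2 gives a model of these (dis)equations together with (1) and (3)–(7). ∎

Theorem 1 follows from Theorems 5, 7 and 8 and the P-hardness noted above.

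## 7 Related Work and Conclusion

Lists with $cons$, $car$ and $cdr$ alone are decided by congruence closure [10] and by superposition [2]. Decision procedures for certain recursive abstractions of finite data types appear in [14], and unification modulo list theories with reverse and length is studied in [1]. The closest work on LLA is [4], whose satisfiability test applies when saturation halts. Theorems 5 and 6 apply to every ground input.

The choice of models matters. Over standard lists, append and length express word equations with length equalities, which a recent preprint of Gambhir [3] proves undecidable. Murali, Peña, Jhala and Madhusudan [8] show that unfolding recursive definitions is complete for a first-order semantics, and that validity in their general logic is undecidable. One of their nonstandard models pairs infinite sequences with integers, as our structure $F$ does. Closest in spirit is Jeřábek's theorem [5] that Diophantine satisfiability in models of Robinson arithmetic is NP-complete. There too, recursive equations without induction give a decidable problem, and compressed representations control its complexity.

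Several of our tools are borrowed. The construction of blocks adapts congruence closure with integer offsets, due to Nieuwenhuis and Oliveras [11]; here conflicting offsets produce a period instead of a contradiction. The identification of domains in Lemma 1 follows the Nelson–Oppen combination method [9]. Lemma 7 uses the standard decomposition of walks into cycles. All compressed word computation in the polynomial algorithm is done by the theorem of Plandowski and Rytter [12].

The new step is to determine every list depth and every common tail before looking at any entry. This turns the divergent unfolding of append into equations between words of known lengths. The classification also bears on the suggestion in [4] that constructor theories may saturate finitely. By Theorem 8, no sound and complete procedure halts on all ground inputs even for the two defining equations of append. A general termination result must therefore use some further property, such as the injectivity in the tail that axiom (2) provides.

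We have not treated an injective successor or linear arithmetic on lengths. Our procedure also recomputes its data after each step, and an incremental version would be preferable inside an SMT solver.
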